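# Integer Reachability for a Single Unguarded Linear Loop Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loop acceleration replaces $k$ iterations of a linear loop by the closed form $A^k\mathbf x$. We show that the resulting reachability problem over the integers is undecidable, even for one unguarded loop with a linear pre- and postcondition. A fixed diagonal matrix with entries 1, 2, and 3 suffices. More generally, let $r(A)$ be the number of algebraically independent functions of $k$ in the closed form. Reachability for parallel copies of $A$ is decidable if $r(A)\le1$. It is undecidable if $r(A)\ge2$, except possibly when every non-zero eigenvalue is an algebraic unit with a real power. This classifies all triangular integer matrices and all integer matrices with $|\det A|\ge2$.

## I. Introduction

Frohn and Giesl [1] prove non-termination of integer programs by accelerating the loops that precede a diverging loop. Their method ends with one formula, in which the number $k$ of iterations is an unknown. Each model of this formula yields a diverging input. They note that exponentials in closed forms are hard for SMT solvers, and they transform loops to avoid them where possible.

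This raises the question whether the difficulty lies with the solvers or with the formulas. Consider the most favorable situation: one deterministic linear loop is accelerated, its guard plays no role, and all other constraints are linear. For each fixed $k$, the formula is then an integer linear program. Can one decide whether some $k$ makes it feasible?

We show that one cannot, and we determine for which updates one can, up to one class of matrices. Sect. II states the classification. Our contributions are:

(a) In Sect. III, we enforce arbitrarily many multiplications by linear constraints that share one exponent $k$. The unknowns become the coefficients of an irreducible polynomial, and a function of $k$ approximates one of its roots. For loops that only scale their variables, the approximation is $p$-adic.

(b) In Sect. IV, we find such a function for every integer matrix with $r(A)\ge2$, unless all its non-zero eigenvalues are algebraic units with a real power. This gives undecidability for these matrices.

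(c) In Sect. V, we give a decision procedure for all integer matrices with $r(A)\le1$.

Sect. VI compares these results with earlier work. The proofs are collected in the appendix.

## II. Preliminaries

Throughout, $A\in\mathbb Z^{d\times d}$. A *linear constraint* is a finite conjunction of linear equations and (strict or weak) inequations with integer coefficients. For a prime $q$, we write $v_q$ for the $q$-adic valuation and $\mathbb Z_q$ for the $q$-adic integers.

**Example 1 (Scaling Loop).** Let `x`, `y`, `z` be integer vectors and let `phi` be a linear constraint $\varphi$.

```
def start(x, n):
    if n <= 0: return
    y = x; z = x
    while n > 0: y = 2*y; z = 3*z; n = n - 1
    while phi(x, y, z): pass
```

The processors **Accelerate**, **Nonterm**, and **Chain** of [1] handle this program without loss of precision. They yield
$$\mathsf{start}(\mathbf x,n)\to\omega\quad[\,n=k\wedge k>0\wedge\varphi(\mathbf x,2^k\mathbf x,3^k\mathbf x)\,].$$
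The program has a diverging input iff this guard is satisfiable.

**Definition 2 (Reachability).** An instance of $\mathrm{Reach}(A)$ consists of a number $c$ of *copies* and a linear constraint $\varphi$. It asks for $k>0$ and $\mathbf x_1,\dots,\mathbf x_c\in\mathbb Z^d$ with
$$\varphi(\mathbf x_1,\dots,\mathbf x_c,\,A^k\mathbf x_1,\dots,A^k\mathbf x_c).$$

Geometrically, one asks whether iterating the matrix $\mathrm{diag}(I,A,\dots,A)$ moves some integer point of a fixed linear subspace into a given polyhedron.

**Definition 3 (Rank, Real-Unit Matrices).** Let $\Gamma_A$ be the multiplicative group generated by the non-zero eigenvalues of $A$. Then $r(A)$ is the rank of $\Gamma_A$, plus 1 if some non-zero eigenvalue has a Jordan block of size at least 2. We call $A$ a *real-unit matrix* if every non-zero eigenvalue is an algebraic unit and has a real power $\lambda^j$ with $j>0$.

So $r(A)$ counts the algebraically independent functions among the $k$ and $\lambda^k$ in the closed form. It is at most 1 for unipotent matrices, for $\mathrm{diag}(2,4)$, and for the Fibonacci matrix. It is 2 for $\mathrm{diag}(2,3)$ and for the update $(x,y,z)\mapsto(x,y+x,2z)$.

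**Theorem 4 (Classification).**

(a) If $r(A)\le1$, then $\mathrm{Reach}(A)$ is decidable.

(b) If $r(A)\ge2$ and $A$ is not a real-unit matrix, then $\mathrm{Reach}(A)$ is undecidable, even for a fixed number of copies that depends only on $A$.

**Corollary 5 (Dichotomy).** Suppose that all eigenvalues of $A$ are rational, or $|\det A|\ge2$, or $d\le2$. Then $\mathrm{Reach}(A)$ is decidable iff $r(A)\le1$.

We use a more flexible form of the problem. A *multiplier* is an integer polynomial in the entries of $A^k$, regarded as a function of $k>0$. A *parametric system* is a linear constraint whose coefficients and constant terms are multipliers. It is *solvable* if it has an integer solution for some $k>0$.

**Lemma 6 (Parametric Systems).** $\mathrm{Reach}(A)$ and solvability of parametric systems reduce to each other. The number of copies needed depends only on $d$, the number of unknowns, and the degrees of the multipliers.

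An *elementary system* is a finite set of equations $a+b=c$, $a\cdot b=c$, and $a=\nu$, with unknowns $a,b,c$ and constants $\nu\in\mathbb Z$. By the theorem of Davis, Putnam, Robinson, and Matiyasevich [2], its solvability in $\mathbb Z$ is undecidable, even for a fixed system in which only one constant varies.

## III. Encoding Multiplication

### A. Dense Quotients

A *quotient* is a function $U=P/Q$ with multipliers $P$ and $Q$. We only evaluate it at those $k$ with $Q(k)\neq0$.

**Definition 7 (Density).** A quotient is *real-dense* if every point of $[0,1]$ is a limit of its values.

Let $S$ be a finite set of primes and $p\in S$. A pair $(U,V)$ of a quotient and a multiplier is *$(p,S)$-dense* if the following hold.

1. Every value of $V$ is non-zero and has all its prime factors in $S$.
2. For all $\xi\in\mathbb Z_p$ and $L\in\mathbb N$, there is a $k$ with $v_p(U(k)-\xi)\ge L$, $\;v_p(V(k))\ge L$, and $v_q(U(k))\le0$ for all $q\in S\setminus\{p\}$.

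**Example 8 (Ex. 1 continued).** For $\mathrm{diag}(2,3)$, let $U=(9^k-1)/8$ and $V=2^k$. Since $v_2(U(k)-U(k'))=v_2(k-k')$, the function $U$ meets every residue class modulo $2^L$ for arbitrarily large $k$. Hence $(U,V)$ is $(2,\{2\})$-dense. For the update $(x,y+x,2z)$, one can take $U=k$ and $V=2^k$.

### B. Linearizing Products

A *quadratic system* $\Psi$ is a linear constraint in unknowns $a_1,\dots,a_m$ and their products $a_ja_i$. Let $\Psi^{\rm lin}$ result from replacing each $a_ja_i$ by a fresh unknown $y_{j,i}$. We have to enforce $y_{j,i}=a_ja_i$.

To this end, add unknowns $a_0$ and $y_{j,0}$, fix a prime $\ell$, let $n=m+2$, and define
$$F(X)=X^n+\ell\Big(1+\sum_{i=0}^m a_iX^{i+1}\Big),\qquad F_j(X)=a_jX^n+\ell\Big(a_j+\sum_{i=0}^m y_{j,i}X^{i+1}\Big)$$
for $1\le j\le m$. Both $F(U)$ and $F_j(U)$ are linear in the unknowns, and
$$G_j:=F_j-a_jF=\ell\sum_{i=0}^m(y_{j,i}-a_ja_i)X^{i+1}\tag{1}$$
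has degree less than $n$.

If $\ell$ divides no denominator of the $a_i$, then $F$ is irreducible by Eisenstein's criterion. So a common root of $F$ and $F_j$ forces $G_j=0$. An approximate common root has the same effect, provided that its precision is high compared with the numerators and denominators of the unknowns.

In the $p$-adic case, this comparison is the main obstacle, since the multipliers in Ex. 8 are far larger than the precision at which we control $U$. We use the much smaller number $b=\gcd(U,V)$. It is not a multiplier, but the lattices $b^{-2}\mathbb Z$ and $b^M\mathbb Z$ can be described linearly. So we take the unknowns from $b^{-2}\mathbb Z\cap[-1,1]$ and compute modulo $b^M$. The unknowns then lie in
$$\mathbb B_S=\mathbb Z[1/S]\cap[-1,1],$$
where $\mathbb Z[1/S]$ is the ring of rationals whose denominators have all their prime factors in $S$.

**Theorem 9 (Linearize).** Let $\Psi$ be a quadratic system.

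(a) Given a real-dense quotient, one can compute a parametric system that is solvable iff $\Psi$ has a solution in $\mathbb Z$.

(b) Given a $(p,S)$-dense pair, one can compute a parametric system $\Phi$ such that
$$\Psi\text{ has a solution in }\mathbb B_{\{p\}}\implies\Phi\text{ is solvable}\implies\Psi\text{ has a solution in }\mathbb B_S.$$

For a fixed quotient or pair, the number of unknowns and the degrees of the multipliers are bounded in terms of $m$.

### C. Recovering the Integers

Since $\mathbb B_S$ is bounded, Thm. 9(b) does not yet give undecidability. However, writing a rational number as a quotient of coprime elements of $\mathbb B_S$ reveals its height up to a constant factor. Heights on an elliptic curve grow quadratically, so comparing them defines multiplication. This last idea is due to Garcia-Fritz, Pasten, and Vidaux [3].

**Theorem 10 (Bound).** Fix a finite set $S$ of primes and $p\in S$. From an elementary system $\Theta$, one can compute a quadratic system $\Psi$ such that
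$$\Theta\text{ is solvable in }\mathbb Z\iff\Psi\text{ is solvable in }\mathbb B_{\{p\}}\iff\Psi\text{ is solvable in }\mathbb B_S.$$
The number of unknowns of $\Psi$ does not depend on the constants of $\Theta$.

**Example 11 (Ex. 1 finished).** By Ex. 8, Thms. 9 and 10, and Lemma 6, non-termination of the programs in Ex. 1 is undecidable, even for vectors of a fixed length. The same holds if the first loop executes `y = y + x; z = 2*z` in place of the two scalings.

## IV. Finding Dense Quotients

For irrational eigenvalues, the functions $\lambda^k$ are not multipliers, so we cannot simply write down $U$ as in Ex. 8. Instead, we grade all quotients by their rate of growth at a prime, or at the usual absolute value. Under the hypotheses below, some quotient has growth rate zero and a non-constant leading part. Its values are dense in an open set.

**Theorem 12 (Densify).**

(a) If some non-zero eigenvalue of $A$ has no real power, then there is a real-dense quotient.

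(b) If $r(A)\ge2$ and some non-zero eigenvalue of $A$ is not an algebraic unit, then there is a $(p,S)$-dense pair for some $p$ and $S$.

Under the hypotheses of Thm. 4(b), one of these two cases applies.

## V. Deciding Loops with One Parameter

If $r(A)\le1$, then on each residue class of $k$ modulo a suitable number, all multipliers are functions of a single parameter $t$. This parameter is linear in $k$, a power of an integer, or a power of a real quadratic unit.

We expand each unknown in base $t$. A fixed number of digits suffices, and the carries range over a finite set. Once the carries are guessed, the system is linear in the digits and the parameter. For integer $t$, this method is known [4]. For quadratic units, we choose digits that are small under both real embeddings, which keeps the set of carries finite. This yields Thm. 4(a).

## VI. Conclusion and Related Work

### A. Conclusion

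Exact acceleration of a single linear loop can produce undecidable satisfiability problems over the integers. For triangular updates, this happens precisely when the closed form contains two algebraically independent functions of the iteration count. So no solver can be complete for the final step of [1], even on the programs of Ex. 1.

### B. Related Work

The matrices with $r(A)=0$ are those that generate a finite monoid. Their accelerations are definable in Presburger arithmetic [5]. Linear systems with one polynomial parameter are also well understood [4], [6], and they were used for counter automata with one parametric loop in [7]. The cases of Thm. 4(a) with an integer parameter are essentially contained in these works.

Point-to-point reachability under one matrix is decidable [8]. Over the reals, reachability between semialgebraic sets reduces to reachability of a polytope from one point [9], which is open in general. The undecidability result of [9] needs a non-linear source set and several visits to the target. Thm. 4(b) uses a linear source and one visit, but relies on integer states.

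Termination of a single affine integer loop with a conjunctive guard, from all initial states, is decidable [10]. For non-deterministic linear constraint loops over the integers, it was recently shown to be undecidable [11], [12]. In our setting, the whole run is determined by the initial state.

Pheidas [13] proved undecidability of the existential theory of addition with the relation "$y=p^jx$ for some $j$". There, each occurrence of the relation has its own exponent, which corresponds to a separate loop. With one shared exponent, the problem is decidable by Thm. 4(a). Existential Presburger arithmetic with predicates for the powers of two bases is decidable [14], but it cannot multiply an unknown by a power.

Recovering several products from one polynomial identity goes back to Kronecker substitution, and the use of heights in Thm. 10 is adapted from [3].

### C. Future Work

Real-unit matrices with $r(A)\ge2$ remain open. Thm. 12 covers neither the companion matrix of a totally real cubic unit nor the Fibonacci matrix combined with a counter. We have also not tried to minimize the number of copies in Thm. 4(b).

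## References

[1] F. Frohn, J. Giesl. Proving non-termination via loop acceleration. FMCAD 2019.

[2] Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[3] N. Garcia-Fritz, H. Pasten, X. Vidaux. Effectivity for existence of rational points is undecidable. arXiv preprint, 2023.

[4] S. Chen, N. Li, S. V. Sam. Generalized Ehrhart polynomials. Trans. AMS 364, 2012.

[5] A. Finkel, J. Leroux. How to compose Presburger-accelerations: Applications to broadcast protocols. FSTTCS 2002.

[6] T. Bogart, J. Goodrick, K. Woods. Parametric Presburger arithmetic: Logic, combinatorics, and quasi-polynomial behavior. Discrete Analysis, 2017.

[7] M. Bozga, R. Iosif, Y. Lakhnech. Flat parametric counter automata. Fundam. Inform. 91, 2009.

[8] R. Kannan, R. Lipton. Polynomial-time algorithm for the orbit problem. J. ACM 33, 1986.

[9] T. Karimov, E. Kelmendi, J. Ouaknine, J. Worrell. Multiple reachability in linear dynamical systems. arXiv:2403.06515.

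[10] M. Hosseini, J. Ouaknine, J. Worrell. Termination of linear loops over the integers. ICALP 2019.

[11] On the termination of linear constraint loops. arXiv:2612.20477.

[12] Termination is undecidable for linear constraint loops over the integers. arXiv:2612.41275.

[13] T. Pheidas. An undecidability result for power series rings of positive characteristic. Proc. AMS 99, 1987.

[14] T. Karimov, F. Luca, J. Nieuwveld, J. Ouaknine, J. Worrell. The decidability of Presburger arithmetic expanded with powers. SODA 2025.

[15] J. Robinson. Definability and decision problems in arithmetic. J. Symb. Logic 14, 1949. See also A. Shlapentokh, *Hilbert's Tenth Problem*, Cambridge University Press, 2007, Ch. 4.

[16] J. Cremona. *Algorithms for Modular Elliptic Curves*, 2nd ed. Cambridge University Press, 1997.

[17] J. Silverman. *The Arithmetic of Elliptic Curves*, 2nd ed. Springer, 2009.

[18] C. Papadimitriou. On the complexity of integer programming. J. ACM 28, 1981.

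[19] P. Hieronymi. When is scalar multiplication decidable? Ann. Pure Appl. Logic 170, 2019.

## Appendix: Proofs

### A. Proof of Lemma 6

An instance of $\mathrm{Reach}(A)$ is a parametric system in the coordinates of the $\mathbf x_i$.

Conversely, take a parametric system and treat its constant terms as coefficients of an unknown that must equal 1. For each unknown $z$ and each monomial $\mu$ in the entries of $A^k$, up to the largest occurring degree, introduce an unknown $z_\mu$ for $\mu z$, with $z_1=z$. If $\mu=(A^k)_{ij}\,\mu'$, add a fresh vector $\mathbf x$ and the constraints $\mathbf x=z_{\mu'}\mathbf e_j$ and $(A^k\mathbf x)_i=z_\mu$. Finally, store each scalar unknown in a coordinate of a further vector. ∎

### B. Proof of Theorem 9

Let $\ell=2$ in (a), and let $\ell\notin S$ in (b). Choose $M$ with
$$2^{M-8n-2}>3n\,(2n)!\,(2\ell)^{2n}.\tag{2}$$

We use a standard property of resultants. Let $f,g\in\mathbb Z[X]$ have coefficients of absolute value at most $H$, where $f$ is irreducible over $\mathbb Q$ of degree $n$, and $g\ne0$ has smaller degree. Then
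$$W_1f+W_2g=\rho\in\mathbb Z\setminus\{0\}\tag{3}$$
for some $W_1,W_2\in\mathbb Z[X]$ of degree less than $n$. Up to sign, $\rho$ and the coefficients of $W_1,W_2$ are minors of the Sylvester matrix. So they are at most $(2n)!\,H^{2n}$ in absolute value.

In both parts, we write $U=PQ/Q^2$ and add the constraint $Q^2>0$. The conditions below then become a parametric system after multiplication by positive common denominators.

**(a)** The unknowns $a_i,y_{j,i}$ are integers. We require $\Psi^{\rm lin}$ and
$$0<U\le\tfrac12,\qquad U^2|z|\le1\text{ for each unknown }z,\qquad|F(U)|\le U^M,\qquad|F_j(U)|\le U^M\text{ for all }j.$$

Take a solution and let $b=1/U\ge2$. The coefficients of $F$ and $G_j$ are at most $2\ell b^4$ in absolute value, and $|G_j(U)|\le2b^{2-M}$. If $G_j\neq0$, then evaluating (3) at $U$ gives
$$1\le|\rho|\le3n\,(2n)!\,(2\ell b^4)^{2n}\,b^{2-M},$$
which contradicts (2). So all $G_j$ vanish, and $a_1,\dots,a_m$ solve $\Psi$ by (1).

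Conversely, let $a_1,\dots,a_m$ solve $\Psi$. Put $a_0=-T$ and $y_{j,i}=a_ja_i$, so that $F_j=a_jF$. We have $F(0)=\ell$, and $F(2/T)\to-\ell$ as $T\to\infty$. So for a large integer $T$, the polynomial $F$ has a root $\xi\in(0,2/T)$, and the first two conditions hold whenever $U\in(0,2/T)$. The last two hold whenever $U$ is close enough to $\xi$. Such a value of $U$ exists by density.

**(b)** Now the $a_i,y_{j,i}$ are rational. We require:

1. $\Psi^{\rm lin}$, $\;0<a_0<1$, and $|z|\le1$ for each unknown $z$.
2. Each unknown has the form $z'+z''/V^2$, where $z'$, $z''$, and $U^2z''/V^2$ are integers.
3. $F(U)$ and all $F_j(U)$ lie in $U^M\mathbb Z+V^M\mathbb Z$.

After substituting the expressions from condition 2, these are linear conditions on finitely many integer unknowns. They form $\Phi$.

Fix $k$, and let $b$ be the greatest common divisor of $V$ and the numerator of $U$. For each prime $q$, put $\mu_q=\min(v_q(U),v_q(V))$, so that $v_q(b)=\max(0,\mu_q)$. In condition 2, the term $z''/V^2$ ranges over the rationals whose valuation is at least $-2\mu_q$ at every $q$. So condition 2 says that all unknowns lie in $b^{-2}\mathbb Z$. Condition 3 says that $F(U)$ and all $F_j(U)$ have valuation at least $M\mu_q$ at every $q$.

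*From $\Phi$ to $\Psi$.* Take a solution of $\Phi$. Since $b$ divides $V$, all $a_i,y_{j,i}$ lie in $\mathbb B_S$. In particular, $F$ is irreducible. Moreover, $0<a_0<1$ gives $b\ge2$.

Suppose that $G_j\ne0$. Apply (3) to the integer polynomials $f=b^4F$ and $g=b^4G_j$, with $H=2\ell b^4$. Let $q$ be a prime factor of $b$. Then $v_q(U)>0$ and $\mu_q=v_q(b)$. As $b^4a_j\in\mathbb Z$, both $f(U)$ and $g(U)$ have valuation at least $Mv_q(b)$, and hence so does $\rho$. Therefore $b^M$ divides $\rho$, and
$$b^M\le(2n)!\,(2\ell b^4)^{2n},$$
which contradicts (2). So all $G_j$ vanish, and $a_1,\dots,a_m$ solve $\Psi$.

*From $\Psi$ to $\Phi$.* Let $a_1,\dots,a_m\in\mathbb B_{\{p\}}$ solve $\Psi$. Choose $e\ge1$ such that all $p^ea_i$ are integers. Put $a_0=p^{-e}$ and $y_{j,i}=a_ja_i$. Then condition 1 holds and $F_j=a_jF$.

The integer polynomial $p^eF$ has constant term $\ell p^e$ and linear coefficient $\ell$, which is prime to $p$. By Hensel's lemma, it has a root $\xi\in\mathbb Z_p$ with $v_p(\xi)=e$. Choose $k$ as in Def. 7 for this $\xi$ and $L=(M+2)e$. Then $\mu_p=e$, and $\mu_q=\min(v_q(U),0)$ for all $q\ne p$. Hence $b=p^e$, and condition 2 holds.

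It remains to check condition 3. At $p$, the numbers $F(U)$ and $a_jF(U)$ have valuation at least $L-2e=M\mu_p$. At $q\ne p$, all $a_i$ are integral, so these numbers have valuation at least $n\mu_q\ge M\mu_q$. ∎

### C. Proof of Theorem 10

We use *bounded* unknowns, which range over $\mathbb B_S$ or $\mathbb B_{\{p\}}$, and *rational* unknowns.

Any existential formula of the field $\mathbb Q$ in such unknowns can be turned into a quadratic system in bounded unknowns. First, remove negations and disjunctions by using inverses and products. Next, replace each rational unknown by $z/z'$ with bounded $z,z'$ and $z'>0$, and clear denominators. This loses nothing, since every rational is such a quotient over $\mathbb B_{\{p\}}$. Finally, introduce unknowns for monomials, which are again bounded.

We need three known facts.

- For each prime $q$, the set $\{x\in\mathbb Q\mid v_q(x)\ge0\}$ is existentially definable in $\mathbb Q$ [15].
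- For the elliptic curve $E:y^2+y=x^3-x$, the group $E(\mathbb Q)$ is infinite cyclic [16, curve 37A].
- For $R\in E(\mathbb Q)$, write $x(R)=(u:u')$ with coprime integers, where the neutral element has $x=(1:0)$. Let $H(R)=\max(|u|,|u'|)$. There are a positive definite quadratic form $h$ on $E(\mathbb Q)$ and a constant $C\ge1$ with $|\log H(R)-h(R)|\le\log C$ for all $R$ [17, VIII.9].

We represent points by projective coordinates. The graphs of the group law and of $x$ are then definable without quantifiers.

*Comparing heights.* Let $D>p^4C^6$ be a power of $p$. The formula $\mathrm{Bal}(R_1,\dots,R_6)$ states that there are bounded $z_i,z_i',e_i,e_i'$ with
$$x(R_i)=(z_i:z_i'),\qquad D(e_iz_i+e_i'z_i')=1\qquad(1\le i\le6),\tag{4}$$
$$\sum_{i\le3}\min(v_q(z_i),v_q(z_i'))=\sum_{i>3}\min(v_q(z_i),v_q(z_i'))\qquad(q\in S).\tag{5}$$
Condition (5) is existential by the first fact: choose from each pair an element of least valuation, and compare the valuations of the two products.

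Let $\Delta=\sum_{i\le3}h(R_i)-\sum_{i>3}h(R_i)$ and $C_0=3\log(2D)+6\log C$. Write $x(R_i)=(u_i:u_i')$ with coprime integers.

**Claim 1.** If Bal holds over $\mathbb B_S$, then $|\Delta|\le C_0$.

We have $(z_i,z_i')=s_i(u_i,u_i')$ for a non-zero rational $s_i$. Coprimality gives $s_i\in\mathbb Z[1/S]$, and (4) gives $1/s_i\in\mathbb Z[1/S]$. So $v_q(s_i)=0$ for $q\notin S$, and (5) yields $|s_1s_2s_3|=|s_4s_5s_6|$. Moreover, $|s_i|H(R_i)=\max(|z_i|,|z_i'|)$ lies in $[\frac1{2D},1]$ by (4). Hence the products $H(R_1)H(R_2)H(R_3)$ and $H(R_4)H(R_5)H(R_6)$ differ by a factor of at most $(2D)^3$. The claim follows.

**Claim 2.** If $\Delta=0$, then Bal holds over $\mathbb B_{\{p\}}$.

Choose powers $s_i$ of $p$ with $1/p<s_iH(R_i)\le1$. The products $s_1s_2s_3$ and $s_4s_5s_6$ differ by a factor of at most $p^3C^6$. Decrease $s_1$ or $s_4$ to make them equal. Then $1/D<s_iH(R_i)\le1$, so the numbers $(z_i,z_i')=s_i(u_i,u_i')$ are bounded and satisfy (5).

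The real line $\{(e,e')\mid D(ez_i+e'z_i')=1\}$ meets the open square $(-1,1)^2$. By Bézout's identity, it contains a point over $\mathbb Z[1/p]$. Adding $\mathbb Z[1/p]$-multiples of $(-u_i',u_i)$ shows that such points are dense on the line. So (4) has a bounded solution, which proves the claim.

*Interpreting the integers.* Fix $N$ so large that a generator $R$ of $N\cdot E(\mathbb Q)$ satisfies $2h(R)>C_0$. This subgroup is existentially definable. Represent $a\in\mathbb Z$ by $aR$. The equations $a+b=c$ and $a=\nu$ translate directly. Translate $ab=c$ to
$$\mathrm{Bal}\big((a+b)R,\ cR,\ R,\ aR,\ bR,\ (c+1)R\big).$$
Here $\Delta=2(ab-c)h(R)$. By the two claims, this formula is equivalent to $ab=c$ over both $\mathbb B_{\{p\}}$ and $\mathbb B_S$. The constants of $\Theta$ only affect the coordinates of the points $\nu R$, which appear as coefficients. ∎

### D. Proof of Theorem 12

Let $K\subset\mathbb C$ be the splitting field of $A$. Let $\alpha\in\mathbb Z$ be the product of the non-zero eigenvalues, counted with multiplicity, and let $S$ be its set of prime factors. For each $q\in S$, fix an extension of $v_q$ to $K$.

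Choose $N\ge d$ such that $\Gamma=\{\gamma^N\mid\gamma\in\Gamma_A\}$ is torsion-free, and such that $v_q(\gamma-1)\ge2$ whenever $\gamma\in\Gamma$, $q\in S$, and $v_q(\gamma)=0$. Any sufficiently divisible $N$ works. We only use exponents $k=N\kappa$ with $\kappa\ge1$.

Let $\mathcal E$ be the $K$-span of the sequences $\kappa^j\gamma^\kappa$ with $\gamma\in\Gamma$. Here $j$ ranges over $\mathbb N$ if some non-zero eigenvalue has a Jordan block of size at least 2, and $j=0$ otherwise. These *terms* are linearly independent over every extension of $K$. As $\Gamma$ is torsion-free, $\mathcal E$ is a domain.

By the Jordan normal form, all multipliers lie in $\mathcal E$. Their $K$-span contains $\lambda^{N\kappa}$ for each non-zero eigenvalue $\lambda$, and also $\kappa\lambda^{N\kappa}$ if $\lambda$ has a block of size at least 2. So the fraction field of $\mathcal E$ is $K\mathcal F$, where $\mathcal F$ is the field of quotients. In particular, it is algebraic over $\mathcal F$.

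An algebraic extension of valued fields induces an algebraic extension of residue fields. This gives:

$(*)$ Let $w$ be a valuation of $K\mathcal F$ that is trivial on $K$. If its residue field is transcendental over $K$, then some $U\in\mathcal F$ is a $w$-unit with transcendental residue.

**(a)** Order the terms $\kappa^j\gamma^\kappa$ lexicographically by $(|\gamma|,j)$. The size of the largest terms defines a valuation. Its residue field is the fraction field of the span of the $\gamma^\kappa$ with $\gamma\in\Gamma_0:=\{\gamma\in\Gamma\mid|\gamma|=1\}$.

If $\lambda$ has no real power, then $1\ne(\lambda/\bar\lambda)^N\in\Gamma_0$. So $(*)$ applies and yields a quotient
$$U=\frac{f(\kappa)+o(1)}{g(\kappa)+o(1)},$$
where $f$ and $g$ are linearly independent combinations of the $\gamma^\kappa$ with $\gamma\in\Gamma_0$.

Let $\gamma_1,\dots,\gamma_s$ be a basis of $\Gamma_0$. Then $f$ and $g$ are Laurent polynomials evaluated at $(\gamma_1^\kappa,\dots,\gamma_s^\kappa)$. By Kronecker's theorem, every tail of this sequence is dense in the unit torus of $\mathbb C^s$.

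Take a non-empty connected open subset of the torus on which $g$ has no zero. It is Zariski dense, so $f/g$ is not constant on it. Each value of $f/g$ there is a limit of values of $U$, and hence real. So these values fill an interval of positive length. An affine change of $U$ with rational coefficients makes this interval contain $[0,1]$.

**(b)** Here $|\alpha|\ge2$, so we can pick $p\in S$. For $k>0$, a fixed coefficient of the characteristic polynomial of $A^k$ equals $\pm\alpha^k$. Let $V$ be this multiplier.

For $q\in S$ and $0\ne P\in\mathcal E$, let $w_q(P)$ be the least $v_q(\gamma)$ among the bases $\gamma$ occurring in $P$. This defines a valuation that is trivial on $K$. Its residue field is the fraction field of the span $\mathcal E_q$ of the terms with $v_q(\gamma)=0$.

We can write $P=\gamma^\kappa(f(\kappa)+o(1))$, where $v_q(\gamma)=w_q(P)$, $\;0\neq f\in\mathcal E_q$, and $o(1)$ tends to 0 $q$-adically as $\kappa\to\infty$. By the choice of $N$, the sequence $f$ is given by a non-zero power series that converges on $\mathbb Z_q$. By Strassmann's theorem, it has finitely many zeros there. Applying this to numerator and denominator gives:

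$(**)$ For each non-zero $U\in\mathcal F$, there are a ball $D_q\subseteq\mathbb Z_q$ and a constant $c_q$ with $v_q(U)=w_q(U)\,\kappa+c_q$ for all large integers $\kappa\in D_q$.

Since $r(A)\ge2$, either $\kappa\in\mathcal E_p$, or $\Gamma$ has rank at least 2 and $v_p:\Gamma\to\mathbb Q$ has a non-trivial kernel. In both cases, $(*)$ applies to $w_p$. We obtain a quotient $U=(f+o(1))/(g+o(1))$ with linearly independent $f,g\in\mathcal E_p$.

Take a ball $D_p\subseteq\mathbb Z_p$ on which $g$ has no zero, and let $u=f/g$. Every linear combination of $f$ and $g$ other than 0 has finitely many zeros, so $u$ is not constant on any ball. Each point of $D_p$ is a $p$-adic limit of integers $\kappa\to\infty$, and $U$ has rational values. Hence $u(D_p)\subseteq\mathbb Q_p$. So $u$ is a $\mathbb Q_p$-valued locally analytic function whose derivative is somewhere non-zero. By the inverse function theorem, $u(D_p)$ contains a ball of $\mathbb Q_p$.

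For each $q$, at most one rational $U_0$ satisfies $w_q(U-U_0)>0$. So this ball contains a rational $U_0$ with $w_q(U-U_0)\le0$ for all $q\in S\setminus\{p\}$. For these $q$, let $D_q$ and $c_q$ be given by $(**)$ for $U-U_0$. Choose a positive integer $c$ with $U_0+c\,\mathbb Z_p\subseteq u(D_p)$ and $v_q(c)\ge c_q$ for all these $q$.

We claim that $((U-U_0)/c,\,V)$ is $(p,S)$-dense. Given $\xi\in\mathbb Z_p$, pick $\kappa_0\in D_p$ with $u(\kappa_0)=U_0+c\xi$. By the Chinese remainder theorem, there are integers $\kappa\to\infty$ that converge to $\kappa_0$ in $\mathbb Z_p$ and lie in all the other balls $D_q$. Along this sequence, $(U-U_0)/c$ converges $p$-adically to $\xi$, and $v_p(V)\to\infty$. Moreover, $v_q((U-U_0)/c)\le0$ eventually holds for all $q\in S\setminus\{p\}$. ∎

### E. Proof of Theorem 4(b)

If some non-zero eigenvalue has no real power, apply Thm. 12(a) and Thm. 9(a) to an elementary system, which is itself quadratic. Otherwise, some non-zero eigenvalue is not a unit, and we apply Thm. 12(b), Thm. 10, and Thm. 9(b).

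In both cases, Lemma 6 completes a reduction from elementary systems to $\mathrm{Reach}(A)$. The data $U,V,p,S$ depend only on $A$, so the reduction is computable. When only one constant of the elementary system varies, the number of copies stays fixed. ∎

### F. Proof of Theorem 4(a)

*Reduction to one parameter.* Let $N\ge d$ be a multiple of the order of the torsion subgroup of $\Gamma_A$. The $N$-th powers in $\Gamma_A$ form a group that is trivial or infinite cyclic.

In the cyclic case, some non-zero power of a generator $\gamma_0$ is an algebraic integer. After inverting $\gamma_0$ if necessary, it is an algebraic integer itself. The group is stable under Galois conjugation, so every conjugate of $\gamma_0$ is $\gamma_0^{\pm1}$. Thus $\gamma_0$ is an integer or a quadratic unit of norm 1. Such a unit is real, as it is not a root of unity. Put $\gamma=\gamma_0^2$, where we may assume $\gamma>1$. Since $r(A)\le1$, the matrix $A^N$ is diagonalizable in the cyclic case.

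Write $k=4N\kappa+i$ with $0\le i<4N$. The instances with $\kappa=0$ are finitely many integer linear programs. For fixed $i$ and $\kappa\ge1$, all multipliers are

1. polynomials over $\mathbb Q$ in $t=\kappa+1$, if the group is trivial;
2. polynomials over $\mathbb Q$ in $t=\gamma^{2\kappa}$, if $\gamma\in\mathbb Z$;
3. Laurent polynomials over $\mathbb Q(\gamma)$ in $t=\gamma^{2\kappa}$, if $\gamma$ is a quadratic unit.

In each case, $t\ge2$. Using slack variables and differences, turn the system into equations over $\mathbb N$. For a fixed number of equations and unknowns, a solvable system of this kind has a solution bounded by an explicit polynomial in its largest coefficient [18]. So we can compute $D$ such that it suffices to consider solutions below $t^D$. In the following, $C,C',C''$ are computable constants that do not depend on $\kappa$.

*Cases 1 and 2.* Expand each unknown in base $t$. After clearing denominators, each equation becomes $\sum_{j=0}^JL_jt^j=0$. Here the $L_j$ are integer affine forms in the digits, with $|L_j|\le Ct$. The carries
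$$c_j=\sum_{l<j}L_lt^{l-j}=-\sum_{l\ge j}L_lt^{l-j}$$
are integers with $|c_j|\le2C$. They satisfy $c_0=c_{J+1}=0$ and $L_j=tc_{j+1}-c_j$. Conversely, these identities imply the equation.

For each of the finitely many choices of carries, the identities are linear in the digits and in $t$. So the set of $t$ for which the system has a solution is definable in Presburger arithmetic, and hence effectively ultimately periodic. As the powers of $\gamma^2$ are ultimately periodic modulo any number, we can test whether this set contains an admissible $t$.

*Case 3.* Let $\mathcal O=\mathbb Z[\gamma]$, and let $y\mapsto\bar y$ denote Galois conjugation. Put $s=\gamma^\kappa$, so that $t=s^2$ and $\bar s=1/s$. We first show that every integer $0\le x\le t^D$ can be written as
$$x=\sum_{j=-D}^Dx_jt^j\quad\text{with}\quad x_j\in\mathcal O,\quad0\le x_j\le C's,\quad|\bar x_j|\le C's.\tag{6}$$

The set $Y=\{y\in\mathcal O\mid|\bar y|\le1\}$ has finitely many points in each bounded interval. It contains $l\gamma-\lfloor l\bar\gamma\rfloor$ for all $l\in\mathbb Z$, so it contains 0 and its gaps are at most $\gamma+1$.

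Start with the remainder $x$. For $j=D,\dots,-D$, let $x_j$ be the largest element of $s^{-1}Y$ such that $x_jt^j$ does not exceed the remainder, and subtract $x_jt^j$. The new remainder lies in $[0,(\gamma+1)t^j/s]$. Hence $0\le x_j\le(\gamma+1)s$ and $|\bar x_j|\le s$. The last remainder is $yt^{-D}$ with $y\in\mathcal O$ and $0\le y\le\gamma+1$. Moreover,
$$|\bar y|=t^{-D}\Big|x-\sum_j\bar x_jt^{-j}\Big|\le1+(2D+1)s.$$
Adding $y$ to $x_{-D}$ proves (6).

Conversely, non-negative digits from $\mathcal O$ represent a natural number iff $\sum_jx_jt^j=\sum_j\bar x_jt^{-j}$. We add this equation for every unknown.

After clearing denominators, each equation has the form $\sum_jL_jt^j=0$ with a fixed finite range of $j$. The $L_j$ are affine forms over $\mathcal O$ in the digits and their conjugates, and $|L_j|,|\bar L_j|\le C''s$. Define the carries
$$c_j=s\sum_{l<j}L_lt^{l-j}=-s\sum_{l\ge j}L_lt^{l-j}\in\mathcal O.$$
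The first sum gives $|c_j|\le2C''$, and conjugating the second gives $|\bar c_j|\le2C''$. So the carries lie in a computable finite set. The first and last carry vanish, and $L_j=s\,c_{j+1}-\bar s\,c_j$. Conversely, these identities imply the equation by telescoping. For fixed carries, they are linear in the digits, in $s$, and in their conjugates.

Hieronymi [19] proved that, for a real quadratic field $K$, the first-order theory of $(\mathbb R,<,+,\mathbb Z,(x\mapsto cx)_{c\in K})$ is decidable. For $K=\mathbb Q(\gamma)$, this structure defines $\mathcal O$ and its conjugation. It remains to define the set $\{\gamma^\kappa\mid\kappa\ge1\}$.

This set consists of the units $s>1$ of $\mathcal O$ with $\bar s>0$. Otherwise there would be a unit $\delta$ of norm 1 with $1<\delta<\gamma$. Then $0<\delta-\bar\delta<\gamma-\bar\gamma$, although $\delta-\bar\delta\in(\gamma-\bar\gamma)\mathbb Z$.

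To define the units, choose an integer $C$ such that the box $|y|,|\bar y|\le C$ meets every class of $K/\mathcal O$. Let $Z$ be the finite set of elements of $\mathcal O$ in this box. An element $s\in\mathcal O$ with $s,\bar s>0$ is a unit iff every $y\in\mathcal O$ with $|y|\le Cs$ and $|\bar y|\le C\bar s$ lies in $sZ$. This is clear if $s$ is a unit. If it is not, then $s$ times a representative of $1/s$ in the box violates the condition. The condition is first-order, which completes the proof. ∎

### G. Proof of Corollary 5

By Thm. 4, it suffices to show that the real-unit matrices in these classes have $r(A)\le1$. If all eigenvalues are rational, then the non-zero ones are $\pm1$, so $\Gamma_A$ has rank 0. If $|\det A|\ge2$, then $A$ is not a real-unit matrix. If $d\le2$ and the eigenvalues are irrational, then they are distinct and their product is $\pm1$. So $A$ is diagonalizable and $\Gamma_A$ has rank at most 1. ∎
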